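# ON BIAS WITHOUT SIMILARITY: ALL-OR-NOTHING GENERALIZATION FROM SPARSE TRAINING SETS

Claude

*Autonomous unpublished manuscript*

Abstract: Under a uniform prior, all learning algorithms have the same off-training set error. One might expect that under a strong prior this equivalence wears off gradually as data accumulate. This paper proves that for a large family of very strong priors it ends abruptly, and finds where. Let the prior be uniform on $2^k$ Boolean targets closed under exclusive-or. Suppose it treats all pairs of inputs alike, and that $k$ is large but negligible compared to the number of inputs. With label noise $z$, put $m^*=k/(1-H_2(z))$, where $H_2$ is the binary entropy in bits. With $(1-\varepsilon)m^*$ examples, every algorithm performs at chance off the training set, and overfitting avoidance does harm on it. With $(1+\varepsilon)m^*$ examples the error vanishes. The result holds under a weaker symmetry condition, which is sharp. It also shows that all doubly transitive binary linear codes of growing dimension and vanishing rate achieve capacity under bitwise decoding, on every symmetric channel.

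Keywords: off-training set error, overfitting avoidance, inductive bias, all-or-nothing transitions, Reed-Muller codes, convexity.

## 1. Introduction

In "On overfitting avoidance as bias", Wolpert (1993) accounts for experiments of Schaffer (1993) by proving that under a uniform prior, off-training set error does not depend on the learning algorithm, whatever the noise. Any success must therefore be credited to the prior. That analysis does not say how much data are needed before a given non-uniform prior has an effect. The question is most pressing when the number of inputs $n$ far exceeds the training set size $m$.

This paper answers the question for priors which keep two features of the uniform prior: closure under exclusive-or, and a large group of symmetries of the input space. Such priors can be extremely restrictive. Polynomials of any given degree over $\mathbb F_2$ are an example. Nonetheless, Wolpert's conclusion holds for them, asymptotically, until the training set has the capacity to specify the entire target. At that point the optimal error falls from 1/2 to 0 (theorem 5). Informally, partial generalization needs a small set of features which say which inputs resemble one another, and these priors supply none.

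Abrupt learning curves are known in particular models (Györgyi, 1990), and under large deviation assumptions on the overlap of two random targets (Niles-Weed and Zadik, 2021). The closest work is in coding theory, where our priors are linear codes of rate $k/n$.

When the rate is constant, doubly transitive codes achieve capacity for erasures (Kudekar et al., 2017), and they tolerate other symmetric noise up to a Bhattacharyya bound (arXiv:2612.21208). Reed-Muller codes of constant rate achieve capacity on all symmetric channels (Reeves and Pfister, 2024; Abbe and Sandon, 2023; arXiv:2612.50946).

Sparse training sets correspond instead to vanishing rate, where an additive $o(1)$ gap to capacity says nothing. For polynomials of degree $r$ in $d$ variables, capacity in the required multiplicative sense was proven for $r=o(d)$ by Abbe, Shpilka and Wigderson (2015). Sberlo and Shpilka (2020) extended this to $r$ at most a small constant times $d$. Both proofs count polynomials by weight. The argument below uses symmetry instead. It gives vanishing error at every degree for which the rate vanishes, and exact identification for $r\le\gamma d$, for every $\gamma<1/2$.

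Section 2 sets up the formalism. Section 3 proves a theorem about convex functions of Gaussian noise, which is the main new tool. Section 4 applies it to off-training set error. Section 5 treats other kinds of noise and exact identification, and shows that the symmetry condition is sharp.

## 2. The formalism

The input space $X$ has $n$ elements, and outputs are $\pm1$. A training set $L$ consists of $m$ pairs. Its inputs are drawn independently and uniformly from $X$. Each output is the value of the target $f$, negated independently with probability $z$, where $0\le z<1/2$. A learning algorithm is any distribution $P(h\mid L)$ over hypotheses $h:X\to\{\pm1\}$.

The *off-training set error* $E$ is the fraction of the inputs not occurring in $L$ at which $h\ne f$.[1] The *conventional error* is the fraction of all inputs at which $h\ne f$. The two differ by at most $m/n$. The *Bayes algorithm* guesses the sign of $\mathbb E(f(x)\mid L)$ at each $x$, breaking ties with a fair coin.

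A *group prior* is the uniform distribution on a set $\mathcal C$ of $2^k$ targets which is closed under pointwise multiplication. Let $\Gamma$ be a transitive group of permutations of $X$ which preserves $\mathcal C$. Define $D$ to be the least dimension of a nonzero $\Gamma$-invariant subspace of
$$\mathbf 1^\perp=\Big\{v\in\mathbb R^X:\ \sum_x v_x=0\Big\}.$$
So a family of real features whose span respects the symmetry is either constant or has at least $D$ members. All limits below refer to a sequence of group priors satisfying
$$k\to\infty,\qquad k/D\to0. \tag{A}$$

If $\Gamma$ is doubly transitive, then $\mathbf 1^\perp$ is irreducible and $D=n-1$. In that case (A) says only that $k\to\infty$ and $k/n\to0$. For instance, let $X=\mathbb F_2^d$, let $\Gamma$ be the affine group, and let the targets be $(-1)^q$ with $q$ a polynomial of degree at most $r\ge1$. Then (A) holds whenever $(d/2-r)/\sqrt d\to\infty$.

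Double transitivity is not needed. For $r$-linear forms on $(\mathbb F_2^d\setminus\{0\})^r$, the group $GL_d(\mathbb F_2)^r$ gives $k=d^r$ and $D=2^d-2$.

From now on entropies are in nats, and $H_b$ is the binary entropy. Put
$$\psi(u)=\ln2-H_b\Big(\frac{1-u}2\Big)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)} .$$
The entropy of the prior, the capacity of one training pair, and the critical training set size are
$$\kappa=k\ln2,\qquad C=\psi(\theta)\ \text{ with }\theta=1-2z,\qquad m^*=\kappa/C .$$
If a sign has mean $\mu$, then a noisy copy of it carries information $\psi(\theta)-\psi(\theta\mu)$ about it. The power series shows that
$$\theta^2\mu^2/2\ \le\ \psi(\theta\mu)\ \le\ \mu^2\psi(\theta). \tag{1}$$

## 3. Convex functions of Gaussian noise

Under Gaussian noise, the posterior mean of $f$ is the gradient of a convex function. When $k$ is small, the Hessian of that function is close to having low rank. This section shows that low rank and symmetry together force the gradient, after slight smoothing, to be nearly independent of all but one component of the noise.[2]

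Throughout, $g$ and $\xi$ are independent standard Gaussian vectors in $\mathbb R^n$. Write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm. The indices of a tensor are called its *legs*. If $W$ is a matrix, $W_i$ denotes $W$ acting on leg $i$. If $A$ is a tensor, $A\xi$ denotes the contraction of its last leg with $\xi$.

One leg of $A\xi$ can lie in a small subspace that moves with $\xi$, as happens when $A\xi=\xi\otimes v$. The first theorem says that two legs cannot do this together.

**Theorem 1** *Let $\Pi=\Pi(\xi)$ be a measurable family of orthogonal projections. Let $Q$ be a fixed orthogonal projection with $\|Q(\mathbb E\Pi)Q\|\le\eta$. Let $A$ be a fixed tensor with at least three legs, such that $Q_1Q_2A=A$. Then*
$$\mathbb E\,|\Pi_1\Pi_2A\xi|^2\le2\sqrt\eta\,|A|^2 .$$

Proof: Put $W=Q\Pi Q$, so that $0\le W\le I$ and $\|\mathbb EW\|\le\eta$. With $\xi\xi^T$ acting on the last leg, define
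$$U_i=\mathbb E[W_i\otimes\xi\xi^T]\quad(i=1,2),\qquad V=\mathbb E[W_1W_2\otimes\xi\xi^T].$$
The quantity to be bounded is $\langle A,VA\rangle$. Since $W_1$ and $W_2$ commute, $0\le V\le U_i\le I$. Therefore
$$\|V\|^2\le\|V^{1/2}U_1V^{1/2}\|=\|U_1^{1/2}VU_1^{1/2}\|\le\|U_1^{1/2}U_2U_1^{1/2}\|\le\|U_1U_2\| .$$
The last step holds because the last two operators have the same eigenvalues. It remains to show that $\|U_1U_2\|\le4\eta$.

Define the symmetric matrices $N^{ab}=\mathbb E[(\xi_a\xi_b-\delta_{ab})W]$. For any vector $v$, Bessel's inequality gives
$$\sum_{a,b}|N^{ab}v|^2\le2\,\mathbb E|Wv|^2\le2\eta|v|^2 . \tag{2}$$
Taking adjoints, for any vectors $v_{ab}$,
$$\Big|\sum_{a,b}N^{ab}v_{ab}\Big|^2\le2\eta\sum_{a,b}|v_{ab}|^2 . \tag{3}$$
Both bounds persist when the matrices act on one leg of a tensor.

Write $U_i=M_i+N_i$, where $M_i=(\mathbb EW)_i$ and $N_i$ has blocks $N_i^{ab}$ indexed by the last leg. Let $Z$ be any tensor, with slices $Z_c$ along its last leg. Operators on different legs commute, so
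$$(N_1N_2Z)_a=\sum_{b,c}N_2^{bc}\big(N_1^{ab}Z_c\big).$$
Apply (3) for each $a$, and then (2) for each $c$. This gives
$$|N_1N_2Z|^2\le2\eta\sum_{a,b,c}|N_1^{ab}Z_c|^2\le4\eta^2|Z|^2 .$$
Finally, $U_1U_2=N_1N_2+M_1U_2+N_1M_2$. We have $\|M_i\|\le\eta$. Also $\|N_1\|\le1$, since $N_1$ is a difference of two operators lying between $0$ and $I$. Hence $\|U_1U_2\|\le4\eta$. QED.

For the rest of this section, $\Psi:\mathbb R^n\to\mathbb R$ is a smooth convex function, with bounded derivatives of each positive order, such that everywhere
$$|\nabla\Psi|\le1,\qquad \operatorname{tr}\nabla^2\Psi\le w .$$
Fix $0<\rho<1$ and define
$$G(g)=\mathbb E_\xi\,\nabla\Psi\big(\rho g+\sqrt{1-\rho^2}\,\xi\big),\qquad J_p=\nabla^{p-1}G .$$
Since $G$ is a gradient, $J_p(g)$ is a symmetric tensor with $p$ legs. The matrix $J_2(g)$ is positive semidefinite, with trace at most $w$.

I use the standard properties of Hermite expansions (Janson, 1997). The smoothing which defines $G$ multiplies the component of degree $j$ by $\rho^j$. Taking a gradient lowers the degree of that component by one and multiplies its mean square by $j$. So the component of degree $j$ of $J_p$ has mean square at most $\rho^{2j}(j+p)^p$.

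For $0<\tau<1$, put $c=\sqrt{1-\tau^2}$ and $g'=cg+\tau\xi$. If $V$ has pure degree $j\ge1$ and mean square 1, Gaussian integration by parts in $\xi$ gives
$$\mathbb E|V(g')-V(g)-\tau\nabla V(g)\xi|^2=2(1-c^j)+j\tau^2-2j\tau^2c^{j-1}\le3j^2\tau^4 .$$
The inequality uses $2(1-c^j)\le j(\tau^2+\tau^4)$ and $c^{j-1}\ge1-j\tau^2$. Different degrees contribute orthogonal terms. Hence there is a constant $b$, depending only on $p$ and $\rho$, such that
$$\mathbb E|J_{p+1}|^2\le b^2,\qquad \mathbb E|J_p(g')-J_p(g)-\tau J_{p+1}(g)\xi|^2\le b^2\tau^4 . \tag{4}$$

For a subspace $S\subseteq\mathbb R^n$, let $P_S$ be the orthogonal projection onto the span of the tensors $v_1\otimes\dots\otimes v_p$ having *at least two* factors in $S$. This span grows with $S$. If $\Pi$ projects onto $S$, then the $\Pi_i$ commute, and checking their joint eigenspaces gives
$$P_S\le\sum_{i<j}\Pi_i\Pi_j,\qquad P_S\le\sum_{i<p}\Pi_i,\qquad I-P_S\le\sum_{l}\prod_{i\ne l}(I-\Pi_i). \tag{5}$$

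Call a measurable family of subspaces $R(g)$ *equivariant* if $R(\sigma g)=\sigma R(g)$ for every orthogonal map $\sigma$ which preserves $\Psi$.

**Theorem 2** *For every $p\ge2$ and $e>0$ there is a constant $B$, depending only on $p$, $e$ and $\rho$, and an equivariant family $R(g)$ with $\dim R(g)\le Bw^2$, such that*
$$\mathbb E\,|(I-P_{R(g)})J_p(g)|^2\le e^2 .$$

Proof: Use induction on $p$. For $p=2$, let $R(g)$ be spanned by the eigenvectors of $J_2(g)$ with eigenvalue above $e^2/w$. The eigenvalues are nonnegative and sum to at most $w$. So $\dim R(g)\le w^2/e^2$, and the squares of the remaining eigenvalues sum to at most $e^2$.

Now suppose that $R$ and $B$ work for $p$, with an accuracy $e_0$ to be chosen. Put $S=R(g)+R(g')$ and
$$\delta(g)^2=\mathbb E_\xi\,|(I-P_S)J_{p+1}(g)\xi|^2 .$$
Both $g$ and $g'$ are standard Gaussian. So $J_p(g)$ and $J_p(g')$ are each within $e_0$ of the range of $P_S$, in root mean square. By (4),
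$$(\mathbb E\,\delta^2)^{1/2}\le2e_0/\tau+b\tau . \tag{6}$$

Fix $g$, and let $\Pi(\xi)$ project onto $S$. Define $R^+(g)$ as the span of the eigenvectors of $\mathbb E_\xi\Pi$ with eigenvalue above $\eta$. This family is equivariant. The trace of $\mathbb E_\xi\Pi$ is at most $2Bw^2$, so $\dim R^+(g)\le2Bw^2/\eta$.

Let $Q$ project onto the orthogonal complement of $R^+(g)$. Write $J=J_{p+1}(g)$ and $A=Q_1\cdots Q_pJ$, leaving the last leg untouched. Theorem 1 applies to each pair among the first $p$ legs of $A$. With the first inequality in (5), it gives
$$\mathbb E_\xi|P_SA\xi|^2\le p^2\sqrt\eta\,|A|^2 .$$
It follows that
$$|A|^2=\mathbb E_\xi\langle A\xi,J\xi\rangle=\mathbb E_\xi\langle A\xi,(I-P_S)J\xi\rangle+\mathbb E_\xi\langle P_SA\xi,J\xi\rangle\le|A|\big(\delta(g)+p\,\eta^{1/4}|J|\big).$$

Because $J$ is symmetric, it does not matter which leg is left untouched. The third inequality in (5), for $p+1$ legs, therefore gives $|(I-P_{R^+})J|^2\le(p+1)|A|^2$. Averaging over $g$ and using (4) and (6),
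$$\big(\mathbb E|(I-P_{R^+})J_{p+1}|^2\big)^{1/2}\le\sqrt{p+1}\,\big(2e_0/\tau+b\tau+p\,\eta^{1/4}b\big).$$
Choose $\tau$ and $\eta$ small, and then $e_0$ small, so that this is at most $e$. None of these choices depends on $n$, $w$ or $\Psi$. QED.

Symmetry now enters. If an equivariant subspace has dimension much less than $D$, then on average it contains very little of any fixed vector in $\mathbf 1^\perp$.

**Theorem 3** *For every $e>0$ there is a $\lambda>0$, depending only on $e$ and $\rho$, with the following property. If $\Psi$ is invariant under $\Gamma$ and $w^2\le\lambda D$, then*
$$\mathbb E\,|G-\mathbb E(G\mid a)|^2\le e,\qquad\text{where }a=\sum_xg_x .$$

Proof: Let $Q$ project onto $\mathbf 1^\perp$. Given $a$, the vector $Qg$ is standard Gaussian in $\mathbf 1^\perp$. Expanding $G$ in Hermite polynomials of $Qg$ gives
$$\mathbb E|G-\mathbb E(G\mid a)|^2=\sum_{j\ge1}\frac{\mathbb E|A_j|^2}{j!},\qquad A_j=Q_1\cdots Q_j\,\mathbb E(J_{j+1}\mid a).$$
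The terms with $j>j_0$ involve only components of $G$ of total degree above $j_0$, so they sum to at most $\rho^{2j_0}$. Fix $j_0$ so that this is at most $e/2$.

For $j\le j_0$, apply theorem 2 with $p=j+1$ and accuracy $e_0$. Let $\Pi$ project onto $R=R(g)$. The matrix $Q\,\mathbb E(\Pi\mid a)\,Q$ is positive semidefinite, has trace at most $Bw^2$, and commutes with $\Gamma$. Each of its nonzero eigenvalues therefore has multiplicity at least $D$. So its norm is at most $Bw^2/D\le B\lambda$. By the second inequality in (5),
$$\mathbb E(|P_RA_j|^2\mid a)\le jB\lambda\,|A_j|^2 .$$
Now $|A_j|^2=\mathbb E(\langle A_j,J_{j+1}\rangle\mid a)$. Split this inner product using $P_R$ and $I-P_R$, apply the Cauchy-Schwarz inequality, and average over $a$. The result is
$$(\mathbb E|A_j|^2)^{1/2}\le e_0+b\sqrt{jB\lambda}.$$
Choosing $e_0$ and then $\lambda$ small makes the first $j_0$ terms sum to at most $e/2$. QED.

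## 4. Off-training set error

Consider first an auxiliary experiment, in which every input is observed very faintly:
$$y=\sqrt{s}\,f+g,\qquad s=t/n .$$
Let $H(t)$ be the conditional entropy of $f$ given $y$, so that $H(0)=\kappa$. Let $\mu_t(y)=\mathbb E(f\mid y)$, and put
$$M(t)=\mathbb E|\mu_t|^2/n=\mathbb E\langle f,\mu_t\rangle/n .$$
The function $M$ is nondecreasing. The identity of Guo, Shamai and Verdú (2005) states that the derivative of $I(f;y)$ with respect to $s$ is $\mathbb E|f-\mu_t|^2/2$. In our notation,
$$H'(t)=-(1-M(t))/2 . \tag{7}$$
So the entropy cannot be exhausted before $t=2\kappa$.

**Theorem 4** *Assume (A). For every fixed $\alpha>1$, $H(2\alpha\kappa)=o(\kappa)$.*

Proof: Put $t=2\sqrt\alpha\,\kappa$, $t'=2\alpha\kappa$ and $\rho^2=t/t'$. Write $s=t/n$ and $s'=t'/n$. By (7), $\kappa\ge t(1-M(t))/2$. Therefore
$$M(t)\ge\beta:=1-\alpha^{-1/2}>0 .$$

The first step is to turn this weak correlation into nearly perfect recovery, with probability bounded away from zero. Define
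$$\Psi(g)=t^{-1/2}\ln\sum_{c\in\mathcal C}\exp\big(\sqrt s\,\langle\sqrt s\,\mathbf 1+g,\ c\rangle\big).$$
This function is invariant under $\Gamma$. Its gradient is $\mu_t(\sqrt s\,\mathbf 1+g)/\sqrt n$. Its Hessian is $s/\sqrt t$ times the covariance matrix of a vector of $n$ signs. So $\Psi$ satisfies the assumptions of section 3 with $w=\sqrt t$, and $w^2/D\to0$ by (A).

Given $y'=\sqrt{s'}f+g$, form the estimate
$$F(y')=\mathbb E_\xi\,\mu_t\big(\rho y'+\sqrt{1-\rho^2}\,\xi\big).$$
Since $\mathcal C$ is a group, $\mu_t(cy)=c\,\mu_t(y)$ for $c\in\mathcal C$, where products are pointwise. The same then holds for $F$. Consequently
$$f\,F(y')=F(fy')=\sqrt n\,G(fg),$$
and $fg$ is a standard Gaussian vector.

By transitivity, $\sqrt n\,\mathbb E(G\mid a)=\phi(a)\mathbf 1$ for a scalar function $\phi$. It satisfies $|\phi|\le1$ and $\mathbb E\phi=M(t)\ge\beta$. Hence $\phi\ge\beta/2$ with probability at least $\beta/2$. By theorem 3,
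$$\mathbb E\,|\sqrt n\,G-\phi\mathbf 1|^2=o(n).$$
When $\phi\ge\beta/2$, each input at which $fF(y')\le0$ contributes at least $\beta^2/4$ to this squared norm. Fix $0<\delta<1/2$. By Markov's inequality, far enough along the sequence, the sign of $F(y')$ is within Hamming distance $\delta n$ of $f$ with probability at least $\beta/3$.

Next we bound the number of targets within distance $\delta n$ of an arbitrary sign vector $v$. By linear algebra, there is a set $T$ of $k$ inputs whose outputs determine the target. Every image $\sigma T$, with $\sigma\in\Gamma$, has the same property. Draw $c$ uniformly from the targets being counted, and let $p_x=P(c(x)\ne v(x))$. The entropy of $c$ is at most $\sum_{x\in\sigma T}H_b(p_x)$. Averaging over $\sigma$ and using concavity, it is at most $kH_b(\delta)$. So there are at most $\exp(kH_b(\delta))$ such targets.

Finally, let $\iota=-\ln P(f\mid y')$, so that $\mathbb E\iota=H(t')$. Put $u=kH_b(\delta)+\ln(6/\beta)$. Given $y'$, consider the targets within distance $\delta n$ of the sign of $F(y')$ whose posterior probability is below $e^{-u}$. Together they have posterior probability at most $\beta/6$. Hence $P(\iota\le u)\ge\beta/6$.

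On the other hand,
$$\iota=\ln\sum_{c\in\mathcal C}\exp\big(\sqrt{s'}\,\langle\sqrt{s'}\,\mathbf 1+fg,\ c-\mathbf 1\rangle\big)$$
is a $2\sqrt{t'}$-Lipschitz function of $fg$. By the Gaussian Poincaré inequality its variance is at most $4t'$. Chebyshev's inequality now gives
$$H(t')\le kH_b(\delta)+\ln(6/\beta)+\sqrt{24t'/\beta}.$$
Divide by $\kappa$, pass to the limit, and let $\delta\to0$. QED.

The Gaussian experiment is useful because, for a given total capacity, it is the least informative one. This lets us return to ordinary training sets.[3]

**Theorem 5** *Assume (A), fix $0\le z<1/2$, and let $m/m^*\to\alpha<\infty$.*

*i) If $\alpha<1$, then for every $\delta>0$, $P(|E-1/2|>\delta\mid m)\to0$, uniformly over all learning algorithms.*

*ii) If $\alpha>1$, then $\mathbb E(E\mid m)\to0$ for the Bayes algorithm.*

Proof: Since $m=O(k)=o(n)$, it suffices to prove both statements for the conventional error.

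Consider any distribution of $f$, with means $\mu_x$, and let $v$ be the average of $1-\mu_x^2$ over $x$. By (1), one training pair carries information at least $Cv$ about $f$. A Gaussian observation with $t=2C$ carries at most $Cv$. Indeed, its information is at most the expected relative entropy of $N(\sqrt s f,I)$ from $N(\sqrt s\mu,I)$, which is $snv/2=Cv$.

Start with $m$ independent Gaussian observations of this kind. They are equivalent to a single one with $t=2mC$. Replace them by training pairs one at a time, applying the comparison to the posterior given the other $m-1$ observations. The conditional entropy of $f$ never increases. Writing $L_m$ for a training set of size $m$, we obtain
$$H(f\mid L_m)\le H(2mC).$$
So by theorem 4, for any fixed $\alpha'>1$ and $m'=\lceil\alpha'm^*\rceil$,
$$H(f\mid L_{m'})=o(\kappa). \tag{8}$$

Let $M_j$ be the mean of $\mathbb E(f(x)\mid L_j)^2$, over both $L_j$ and a uniform $x$. It is nondecreasing in $j$. By (1),
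$$C(1-M_j)\ \le\ H(f\mid L_j)-H(f\mid L_{j+1})\ \le\ C-\theta^2M_j/2 . \tag{9}$$

To prove (ii), choose $1<\alpha'<\alpha$ and sum the left inequality of (9) over $m'\le j<m$. By (8),
$$(m-m')\,C\,(1-M_m)=o(\kappa),$$
so $M_m\to1$. The expected conventional error of the Bayes algorithm is at most $(1-M_m)/2$. This proves (ii).

To prove (i), take any $\alpha'>1$ and sum the right inequality of (9) over $j<m'$. By (8),
$$\kappa-o(\kappa)\le m'C-(m'-m)\,\theta^2M_m/2 .$$
Dividing by $\kappa$,
$$(\alpha'-\alpha)\,\frac{\theta^2}{2C}\,\limsup M_m\le\alpha'-1 .$$
Letting $\alpha'$ decrease to 1 shows that $M_m\to0$. For the same reason $M_{m+1}\to0$.

It remains to control fluctuations of the error. Let $(x',y')$ be the last pair of $L_{m+1}$. Then
$$\theta\,\mathbb E\big(f(x)f(x')\mid L_m,x'\big)=\mathbb E\big(y'\,\mathbb E(f(x)\mid L_{m+1})\ \big|\ L_m,x'\big).$$
So the mean of $|\mathbb E(f(x)f(x')\mid L_m)|$, over $L_m$ and uniform $x,x'$, is at most $\sqrt{M_{m+1}}/\theta$. For any algorithm, $h$ and $f$ are independent given $L_m$. Expanding the square therefore gives
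$$\mathbb E\Big(\frac1n\sum_xh(x)f(x)\Big)^2\le\sqrt{M_{m+1}}/\theta\to0 .$$
The bound does not involve the algorithm. This proves (i). QED.

Multiplying all labels by an element of $\mathcal C$ multiplies the posterior mean by the same element. So the Bayes algorithm has the same $P(E\mid f,m)$ for every $f\in\mathcal C$, and (ii) holds for each target separately.

Theorem 5 also determines when overfitting avoidance is of use, meaning when it pays to contradict a training label.

**Corollary 5.1** *Let $u$ be the expected fraction of training pairs whose label $h$ contradicts, and let $e_{\rm on}$ be the expected fraction at whose input $h\ne f$. In case (i) of theorem 5, uniformly over all algorithms,*
$$e_{\rm on}=z+(1-2z)u+o(1).$$
*In case (ii), the Bayes algorithm has $e_{\rm on}\to0$.*

Proof: For $z=0$ this is immediate, so let $z>0$. Take a training pair $(x,y)$, and let $\mu$ be the posterior mean of $f(x)$ given the other pairs. Then $\mathbb E\mu^2=M_{m-1}$, and
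$$P(f(x)\ne y\mid L)=\frac{z(1-y\mu)}{1+\theta y\mu}.$$
In case (i) this tends to $z$ in mean. So following the label is wrong with probability about $z$, and contradicting it is wrong with probability about $1-z$. In case (ii), the Bayes guess at $x$ is at least as good as the sign of $\mu$, whose error tends to 0. QED.

Thus below $m^*$, Schaffer's naive policy of reproducing the training set is asymptotically optimal, both on and off that set. This is so even though the prior excludes almost every function, and even if the competing algorithm knows the prior exactly. Just above $m^*$, almost all of the noise can be removed.

## 5. Variations

The argument is not tied to random sampling. Suppose that every input is observed once, through a binary memoryless symmetric channel. Such a channel negates its input with probability $(1-\theta)/2$, where $\theta\in[0,1]$ is drawn independently for each input and is revealed. Its capacity is $C=\mathbb E\psi(\theta)$. The channel may change along the sequence.

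**Theorem 6** *Assume (A), and suppose that $nC\ge(1+\varepsilon)\kappa$ for a fixed $\varepsilon>0$. Then the expected conventional error of the Bayes algorithm tends to 0.*

Proof: Keep each observation independently with probability $q=(1+\varepsilon/2)\kappa/(nC)$. By (1), the resulting channel carries information at least $qC(1-\mu^2)$ about a sign of mean $\mu$. A scalar Gaussian observation with $s=2qC$ carries at most that much. Replace the Gaussian observations one input at a time, as in the proof of theorem 5. This shows that the entropy of $f$ given the kept observations is at most $H((2+\varepsilon)\kappa)=o(\kappa)$.

Now restore the discarded observations one at a time. Let $\mu_x$ be the posterior mean of $f(x)$ given all $n$ observations. Restoring the observation at $x$ lowers the conditional entropy by at least $C(1-\mathbb E\mu_x^2)$. Hence
$$(1-q)\,C\sum_x(1-\mathbb E\mu_x^2)=o(\kappa).$$
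Since $(1-q)nC\ge\varepsilon\kappa/2$, the average of $1-\mathbb E\mu_x^2$ tends to 0. QED.

In particular, doubly transitive linear codes with $k\to\infty$ and $k/n\to0$ have vanishing bit error as soon as capacity exceeds rate by a factor $1+\varepsilon$.

One can also ask for the probability of making no errors at all. For polynomials this has the same threshold. The proof uses the following consequence of theorem 1.1 of Sberlo and Shpilka (2020). There is an absolute constant $A$ such that, for $1\le r\le d/2$ and integer $\ell\ge1$, the number of polynomials of degree at most $r$ which are nonzero on at most a fraction $2^{-\ell}$ of $\mathbb F_2^d$ is at most
$$\exp\big(Ad^4+A\,\ell\,(r/d)^{\ell-1}k\big),\qquad k=\sum_{i\le r}\binom di . \tag{10}$$

**Theorem 7** *Fix $\gamma<1/2$. Let the targets be the polynomials of degree at most $r$ in $d$ variables, where $1\le r\le\gamma d$ and $d\to\infty$. Under the conditions of theorem 5(ii), or of theorem 6, maximum likelihood returns $h=f$ with probability tending to 1.*

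Proof: Let $c$ be a target which differs from $f$ on a fraction $u$ of the inputs. For one observation at such an input, the square root of the likelihood ratio of $c$ to $f$ has mean
$$\mathbb E\sqrt{1-\theta^2}\le1-C/(2\ln2).$$
Here we used $\psi(\theta)\le\theta^2\ln2$. The total capacity is eventually at least $\kappa$. So in either setting, Markov's inequality shows that $c$ is at least as likely as $f$ with probability at most $e^{-uk/2}$.

Choose $\ell_0\ge5$ so that $A\ell\gamma^{\ell-1}\le2^{-\ell}/16$ for all $\ell\ge\ell_0$. I claim that with probability tending to 1, $f$ is strictly more likely than every other target within distance $2^{-\ell_0}n$ of it.

Distinct targets differ on a fraction at least $2^{-r}$ of the inputs, so there is nothing to prove if $r<\ell_0$. Otherwise $5\le r\le\gamma d$. Since $r\ln(d/2r)$ is concave in $r$,
$$2^{-r}k\ge(d/2r)^r\ge\min\big\{(d/10)^5,\ (2\gamma)^{-\gamma d}\big\},$$
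which eventually exceeds $16Ad^4$. Group the competitors according to $2^{-\ell-1}<u\le2^{-\ell}$. By (10), the probability that any of them is as likely as $f$ is at most
$$\sum_{\ell=\ell_0}^{r}\exp\big(2^{-\ell}k/8-2^{-\ell}k/4\big)\le d\exp(-2^{-r}k/8)\to0 .$$
This proves the claim.

By theorem 5 or 6, the Bayes hypothesis is within distance $2^{-\ell_0-1}n$ of $f$ with probability tending to 1. By the claim, the most likely target within that distance of the hypothesis is then $f$, with probability tending to 1. Since the prior is uniform on $\mathcal C$, maximum likelihood identifies $f$ at least as often as this procedure does. QED.

The condition $k/D\to0$ cannot be weakened to $k\le D$. Let $X$ be the set of unordered pairs from $v\ge5$ vertices, let $\Gamma$ permute the vertices, and let the targets be $f(\{i,j\})=\sigma_i\sigma_j$ for arbitrary signs $\sigma_i$. Then $k=D=v-1$.

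Take $z=0$ and $m\sim\alpha k$. The value $f(\{i,j\})$ is determined if the training set connects $i$ to $j$, and is otherwise a fair coin. For $\alpha>1/2$, the giant component occupies a fraction $\beta\in(0,1)$ of the vertices, where $\beta=1-e^{-2\alpha\beta}$ (Erdős and Rényi, 1960). The optimal error therefore tends to $(1-\beta^2)/2$, and both parts of theorem 5 fail. Here the prior does supply a measure of similarity, namely whether two inputs share a vertex.

Several questions are left untreated. The proof gives no useful rate of convergence, and says nothing about the cost of computing the Bayes hypothesis. It uses a uniform sampling distribution, and noise which is statistically the same at all inputs. Finally, for polynomials with $r/d\to1/2$ and vanishing rate, it gives vanishing error but not exact identification.

## Notes

1. If test outputs are also noisy, as in Schaffer's experiments, $E$ is replaced by $z+(1-2z)E$. The value 1/2 is unchanged, and the value 0 becomes $z$.

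2. Theorem 3 is a counterpart, for convex functions, of the theorem of Benjamini, Kalai and Schramm (1999) on noise sensitivity of monotone functions. It is also related to the theory of chaos in Gaussian fields (Chatterjee, 2014). The induction in theorem 2 was suggested by the existence of pendant pairs for symmetric submodular functions (Queyranne, 1998), with theorem 1 in the role of weak monotonicity of quantum entropy. The exchange of two commuting factors in the proof of theorem 1 is modeled on Lin, Kim and Hsieh (2023).

3. Replacing observations one at a time is the classical way to compare "more capable" channels (Körner and Marton, 1977). Locating a sharp transition by accounting for entropy follows Kudekar et al. (2017). For entropy bounds on weights in transitive codes, like the one in the proof of theorem 4, see Rao and Sprumont (2022).
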